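# Ordered Fields over Which Matrices Can Be Scaled to Given Row Sums and Column Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that all strictly positive square matrices over an ordered field $K$ have doubly stochastic scalings over $K$ if and only if $K$ is real closed. They all have approximate such scalings, to every precision in $K$, if and only if $K$ is dense in its real closure. The reason is that every ordered extension of $K$ of finite degree $d$ is generated by the doubly stochastic scaling of a strictly positive symmetric matrix of order $d!$ over $K$. We also determine how many rows strictly positive matrices need in order to generate all finite ordered extensions, when the row and column sums may be chosen freely in $K$. If $K$ is not real closed and its natural value group is divisible, as for the rationals, the answer is three. If that group is not divisible, no bounded number suffices.

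## 1. INTRODUCTION

To scale a nonnegative matrix $A$ is to replace it by $XAY$, with $X$ and $Y$ diagonal and positive on the diagonal. Sinkhorn (1964) proved that every strictly positive real square matrix can be made doubly stochastic in this way. Menon (1968) and Menon and Schneider (1969) determined when a nonnegative real matrix can be scaled to given row and column sums; see Idel (2016) for a survey. These theorems can be stated over any ordered field. Rothblum and Schneider (1989), who derived them by convex optimization, pointed out that they fail over the rationals, because the doubly stochastic scaling of

$$\begin{pmatrix}1&1\\1&2\end{pmatrix}\tag{1.1}$$

involves $\sqrt2$. We ask over which ordered fields the theorems are true.

Neighboring results do not suggest the answer. Theorems of the alternative hold over every ordered field. The spectral theorem for symmetric matrices fails over the rationals, but it holds over some fields that are not real closed; see Mornhinweg, Shapiro, and Valente (1993). We show that Sinkhorn's theorem holds only over real closed fields. The approximate scaling theorem of Rothblum and Schneider holds exactly over the fields that are dense in their real closures.

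Earlier algebraic work on scalings starts from a matrix and seeks equations for its scaling. Nathanson (2019) and Ekhad and Zeilberger (2019) treated small and specially structured matrices. Rowland and Wu (2024) conjectured an equation of degree $\binom{m+n-2}{m-1}$ for the $m\times n$ case with constant row sums and constant column sums, and a proof appears in Colbrook and Stepaniants (2026, Section 11). We go in the opposite direction. Given a finite ordered extension of an ordered field, we construct a matrix whose scaling generates precisely that extension. A second construction, valid in particular over every archimedean field, uses only three rows.

Here is an instance of the first construction. Let

$$A=\begin{pmatrix}1&1&2&5\\1&1&5&5\\2&5&13&16\\5&5&16&25\end{pmatrix},\qquad r=c=(1,2,2,1)^T,$$

and let $\alpha$ be the real root of $\alpha^3=\alpha+1$. The scaling of $A$ with these sums is a multiple of the matrix $(r_ir_jA_{ij}/z_iz_j)$, where $z=(1,\ \alpha,\ 3\alpha^2-1,\ 2\alpha+3)$. Its entries generate $\mathbb Q(\alpha)$.

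Section 2 fixes terminology, Section 3 contains the theorems and further comments on the literature, and Section 4 contains the proofs. The Appendix collects the known results that we use.

## 2. NOTATION AND CONVENTIONS

We write $\langle k\rangle=\{1,\dots,k\}$. The vector of ones is $e$, and the unit vectors are $e^i$. The notation $A\gg0$ means that all entries of $A$ are positive. A finite family *positively spans* a real vector space if its nonnegative combinations fill that space. Equivalently, no linear functional of norm one is nonnegative on the family. By compactness, this property survives small perturbations.

Throughout, $K$ is an ordered field, $R$ is its real closure, and $C=R(\sqrt{-1})$ is its algebraic closure. Thus $K$ is real closed when $K=R$. The real and complex numbers are denoted by $\mathbb R$ and $\mathbb C$.

A *finite ordered extension* of $K$ is a field $L$ with $K\subseteq L\subseteq R$ and $d=[L:K]<\infty$. We let $\Sigma$ be the set of the $d$ embeddings $L\to C$ that fix $K$, and $\iota\in\Sigma$ the inclusion. We call $L$ *totally real* if $\sigma(L)\subseteq R$ for all $\sigma\in\Sigma$.

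An element $z\in C$ is *finite* if $|z|$ is less than some integer, and *infinitesimal* if $|z|$ is less than every positive rational. Taking standard parts gives a ring homomorphism $\operatorname{st}$ from the finite elements to $\mathbb C$, whose kernel consists of the infinitesimals. For nonzero $a,b$ we write $a\asymp b$ if $a/b$ and $b/a$ are finite.

The (natural) *value group* of $K$ is the multiplicative group of $K$ modulo $\asymp$. It is *divisible* if for each positive $t\in K$ and each prime $p$ there is an $a\in K$ with $a^p\asymp t$. This holds if $K$ is archimedean. It also holds if the positive elements of $K$ have roots of all orders in $K$.

A *problem* over $K$ is a triple $(A,r,c)$, where $A\in K^{m\times n}$ is nonnegative and $r\in K^m$ and $c\in K^n$ are strictly positive. An *$(r,c)$-scaling* of $A$ is a scaling $B=XAY$ with

$$Be=r\quad\text{and}\quad B^Te=c.\tag{2.1}$$

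The problem is *solvable over $K$* if there is such a scaling with $X$ and $Y$ over $K$. It is *feasible* if some nonnegative matrix over $K$ with the same support as $A$ satisfies (2.1). It is *weakly feasible* if some nonnegative matrix over $K$ whose support is contained in that of $A$ satisfies (2.1). It is *positive* if $A\gg0$ and $e^Tr=e^Tc$.

A positive problem is feasible, as the matrix $rc^T/e^Tr$ shows. By Theorem A.2 it has exactly one $(r,c)$-scaling $B$ over $R$. We call the field $K(B)$ generated by the entries of $B$ the *scaling field* of the problem. Write $B_{ij}=x_iA_{ij}y_j$ with the normalization $x_1=1$, and call the $x_i$ the *row factors*. Then

$$y_j=\frac{B_{1j}}{A_{1j}}=\frac{c_j}{\sum_ix_iA_{ij}},\qquad x_i=\frac{B_{i1}}{A_{i1}y_1}.$$

Hence $K(B)=K(x_2,\dots,x_m)$, this field contains the $y_j$, and the problem is solvable over $K$ exactly when $K(B)=K$.

## 3. THE MAIN RESULTS

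We begin by identifying the scaling fields. The sizes of the matrices depend only on the degree of the extension.

**THEOREM 1** (Characterization of scaling fields). *Let $K$ be any ordered field, and let $L$ be a finite ordered extension of degree $d$.*

(a) *There is a symmetric matrix $A\gg0$ of order $d!$ over $K$ such that $L$ is the scaling field of $(A,e,e)$.*

(b) *There are a symmetric matrix $A\gg0$ of order at most $d^2$ and a vector $r\gg0$, both over $K$, such that $L$ is the scaling field of $(A,r,r)$.*

The closest precedents known to us concern eigenvalues. Lind (1984) characterized the Perron roots of primitive integer matrices, and Krakowski (1958) characterized the eigenvalues of symmetric matrices over a field. The use of scaled trace forms to produce symmetric matrices is familiar from the latter subject. To make it work for scalings we need a polynomial identity, given in Lemma 1.

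**THEOREM 2** (Existence of scalings). *For an ordered field $K$ the following are equivalent:*

(a) *$K$ is real closed.*

(b) *Every feasible problem over $K$ is solvable over $K$.*

(c) *Every square matrix $A\gg0$ over $K$ has a doubly stochastic scaling over $K$.*

(d) *Every symmetric matrix $A\gg0$ over $K$ has a doubly stochastic scaling over $K$.*

(e) *For every square matrix $A\gg0$ over $K$, the function $x^TAy$ attains a minimum over the vectors $x,y\gg0$ with entries in $K$ and $\prod_ix_i=\prod_jy_j=1$.*

The program in (e) is that of Marshall and Olkin (1968), and is Program I of Rothblum and Schneider (1989) with $r=c=e$. That (a) implies the other conditions is a routine transfer argument, of the kind applied to Perron–Frobenius theory by Eaves, Rothblum, and Schneider (1995). The converses appear to be new. They show that Sinkhorn's theorem, taken as one axiom for each order of matrix, completes the ordered field axioms to an axiomatization of the first-order theory of $\mathbb R$.

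**THEOREM 3** (Existence of approximate scalings). *For an ordered field $K$ the following are equivalent:*

(a) *$K$ is dense in $R$.*

(b) *For every weakly feasible problem over $K$ and every positive $\varepsilon\in K$, there is a scaling $B$ of $A$ over $K$ with*

$$\|Be-r\|_\infty\leqslant\varepsilon\quad\text{and}\quad\|B^Te-c\|_\infty\leqslant\varepsilon.\tag{3.1}$$

(c) *The conclusion of (b) holds whenever $A\gg0$ is symmetric and $r=c=e$.*

For $K=\mathbb R$, assertion (b) is part of Rothblum and Schneider (1989, Theorem 3). We see that it holds over $\mathbb Q$ but fails over the Laurent series field $\mathbb R((t))$.

We next restrict the number of rows.

**THEOREM 4** (Scaling fields of problems with few rows).

(a) *If the value group of $K$ is divisible, every finite ordered extension of degree $d$ is the scaling field of a positive problem with three rows and at most $2d-1$ columns.*

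(b) *Over any $K$, the scaling field of a positive problem with two rows is totally real. If the value group is divisible, every totally real extension of degree $d$ arises in this way, with at most $d$ columns.*

(c) *If the value group of $K$ is not divisible, then for every $m$ some finite ordered extension is not the scaling field of any positive problem with at most $m$ rows.*

*Consequently, the least bound on the number of rows under which positive problems yield all finite ordered extensions is $1$ if $K$ is real closed, $3$ if $K$ has divisible value group but is not real closed, and $\infty$ otherwise.*

In particular, every real number field is generated by a scaling of a rational matrix with three rows to rational sums. Rothblum and Schneider inferred from (1.1) that the four elementary operations cannot solve the scaling problem. By (a), further operations can solve all rational problems with three rows only if, together with the elementary ones, they produce every real algebraic number.

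**THEOREM 5** (Solvability of problems with few rows).

(a) *Suppose that the value group of $K$ is divisible. If every positive problem with three rows is solvable over $K$, then $K$ is real closed, and so every feasible problem is solvable over $K$.*

(b) *There is a subfield of $\mathbb R$ over which every positive problem with two rows is solvable, but some $3\times3$ matrix $A\gg0$ has no doubly stochastic scaling.*

(c) *For every prime $p$ there is an ordered field over which every positive problem with fewer than $p$ rows is solvable, but some $p\times p$ matrix $A\gg0$ has no doubly stochastic scaling.*

We do not know whether the order $d!$ in Theorem 1(a) can be replaced by a polynomial in $d$.

## 4. PROOFS

Theorem 1 rests on two lemmas. For a permutation $\pi$ of $\langle d\rangle$, let

$$D(\pi)=\{k\in\langle d-1\rangle:\pi(k)>\pi(k+1)\}$$

be its descent set.

**LEMMA 1.** *Let $f$ be a monic polynomial of degree $d\geqslant1$ over $K$. Then, as polynomials in $u$ and $v$,*

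$$\sum_{\pi}\ \prod_{k\in D(\pi)}f^{(k)}(u)\prod_{k\in\langle d-1\rangle\setminus D(\pi)}f^{(k)}(v)\;=\;\prod_{k=0}^{d-1}\frac{f^{(k)}(u)-f^{(k)}(v)}{u-v},\tag{4.1}$$

*where $\pi$ ranges over all permutations of $\langle d\rangle$.*

*Proof.* In the field $K(u,v)$ put

$$a_k=(u-v)^kf^{(k)}(v),\qquad g_k=\frac{f^{(k)}(u)}{f^{(k)}(v)}-1.$$

Then $a_d=d!\,(u-v)^d$, and $g_k\ne0$ for $k<d$. Taylor's formula for $f^{(k)}$ gives

$$g_ka_k=\sum_{j=k+1}^d\frac{a_j}{(j-k)!},\qquad k=0,\dots,d-1.$$

Start with the equation for $k=0$, and use the others to eliminate $a_1,\dots,a_{d-1}$ in turn. The result is

$$f(u)-f(v)=(u-v)^d\sum_{S\subseteq\langle d-1\rangle}M(S)\prod_{k\in S}g_k^{-1},\tag{4.2}$$

where, for $S=\{s_1<\dots<s_q\}$,

$$M(S)=\frac{d!}{s_1!\,(s_2-s_1)!\cdots(d-s_q)!}.$$

This multinomial coefficient counts the permutations that decrease on each of the intervals into which $S$ cuts $\langle d\rangle$. These are the $\pi$ with $D(\pi)\supseteq\langle d-1\rangle\setminus S$. Multiplying (4.2) by $g_1\cdots g_{d-1}/(u-v)^d$ therefore gives

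$$\frac{f(u)-f(v)}{(u-v)^d}\,g_1\cdots g_{d-1}=\sum_\pi\sum_{T\subseteq D(\pi)}\prod_{k\in T}g_k=\sum_\pi\prod_{k\in D(\pi)}\frac{f^{(k)}(u)}{f^{(k)}(v)}.$$

Multiplication by $\prod_{k=1}^{d-1}f^{(k)}(v)$ yields (4.1). ∎

For $f(u)=u^d$, the identity reduces to MacMahon's formula for the distribution of the major index. That formula and the interpretation of $M(S)$ are in Stanley (2012, Section 1.4). The use of the derivatives was suggested by Thom's lemma, according to which their signs distinguish the real roots of $f$; see Basu, Pollack, and Roy (2006, Chapter 2).

**LEMMA 2.** *Let $L$ be a finite ordered extension of $K$. Suppose that positive elements $z_1,\dots,z_n\in L$ and $r_1,\dots,r_n\in K$ satisfy*

$$\sum_{j=1}^nr_j\frac{\sigma(z_j)}{z_j}=0\qquad\text{for all }\sigma\in\Sigma\setminus\{\iota\}.\tag{4.3}$$

*Then $L$ is the scaling field of $(A,r,r)$ for some symmetric $A\gg0$ in $K^{n\times n}$.*

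*Proof.* The products $z_iz_j$ are positive, so no nontrivial combination of them with nonnegative coefficients in $K$ vanishes. By Theorem A.3 there is a $K$-linear map $\ell:L\to K$ with $\ell(z_iz_j)>0$ for all $i,j$. Since the trace form is nondegenerate, there is a $g\in L$ such that $\ell(w)=\sum_{\sigma\in\Sigma}\sigma(gw)$ for all $w\in L$.

Define $A_{ij}=r_ir_j\,\ell(z_iz_j)$ and $\rho=e^Tr$. By (4.3),

$$\sum_j\frac{A_{ij}}{z_j}=r_i\sum_{\sigma\in\Sigma}\sigma(gz_i)\sum_jr_j\frac{\sigma(z_j)}{z_j}=r_i\rho gz_i.$$

The left side is positive, so $g>0$. Hence the symmetric matrix

$$B_{ij}=\frac{A_{ij}}{\rho g\,z_iz_j}$$

is the $(r,r)$-scaling of $A$.

The field $K(B)$ lies in $L$ and contains all the ratios $z_j/z_1$. If $\sigma\in\Sigma$ fixes $K(B)$, then $\sigma(z_j)/z_j$ is independent of $j$. The sum in (4.3) is then nonzero, so $\sigma=\iota$. It follows that $K(B)=L$. ∎

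*Proof of Theorem 1.* (a): Write $L=K(\alpha)$, and let $f$ be the minimal polynomial of $\alpha$. For $k\in\langle d-1\rangle$ the polynomial $f^{(k)}$ is nonzero and has degree less than $d$, so $f^{(k)}(\alpha)\ne0$. For each permutation $\pi$ of $\langle d\rangle$ let

$$z_\pi=\pm\prod_{k\in D(\pi)}f^{(k)}(\alpha),$$

with the sign that makes $z_\pi$ positive.

Let $\sigma\ne\iota$, and substitute $u=\sigma(\alpha)$ and $v=\alpha$ in (4.1). These are distinct roots of $f$, so the factor with $k=0$ on the right vanishes. Dividing by $\prod_{k=1}^{d-1}f^{(k)}(\alpha)$, we obtain

$$\sum_\pi\frac{\sigma(z_\pi)}{z_\pi}=0.\tag{4.4}$$

Now apply Lemma 2 with $r=e$.

(b): Define $K$-linear maps $T_\pi:L\to L$ by

$$T_\pi(w)=\frac{\operatorname{Tr}_{L/K}(wz_\pi)}{z_\pi}-w=\sum_{\sigma\ne\iota}\frac{\sigma(z_\pi)}{z_\pi}\,\sigma(w).$$

Distinct embeddings are linearly independent over $C$. Hence a vector $(r_\pi)$ satisfies (4.3) if and only if $\sum_\pi r_\pi T_\pi=0$. In particular, $\sum_\pi T_\pi=0$ by (4.4).

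The rank-one map $T_\pi+I$ has trace $\operatorname{Tr}_{L/K}(1)=d$. So the $T_\pi$ lie in the space of maps of trace zero, which has dimension $d^2-1$. By Theorem A.3, some combination of at most $d^2$ of them with positive coefficients vanishes. Apply Lemma 2 to the corresponding $z_\pi$. ∎

With $z=(1,\sqrt2)$, $r=e$ and $\ell(1)=\ell(\sqrt2)=1$, Lemma 2 produces the matrix (1.1).

*Proof of Theorem 2.* Theorem A.2 gives (a) ⇒ (b) and (a) ⇒ (e). The implications (b) ⇒ (c) ⇒ (d) are trivial.

(d) ⇒ (a): Let $\alpha\in R$. By Theorem 1(a), $K(\alpha)$ is the scaling field of a problem which, by (d), is solvable over $K$. Thus $\alpha\in K$.

(e) ⇒ (c): Let $(x,y)$ be a minimizer, and let $\rho_1,\dots,\rho_n$ be the row sums of $(x_iA_{ij}y_j)$. Suppose that $\rho_i<\rho_k$, and choose $\lambda\in K$ with $1<\lambda<\rho_k/\rho_i$. Replacing $x_i$ and $x_k$ by $\lambda x_i$ and $x_k/\lambda$ preserves the constraints and changes the objective by $(\lambda-1)(\rho_i-\rho_k/\lambda)<0$, a contradiction. So all row sums are equal, and likewise all column sums. Dividing by their common value gives a doubly stochastic scaling. ∎

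*Proof of Theorem 3.* (a) ⇒ (b): By Theorem A.2 there is a scaling $XAY$ over $R$ that satisfies (3.1) with $\varepsilon/2$ in place of $\varepsilon$. Its row and column sums are continuous in $X$ and $Y$. It therefore suffices to replace the diagonal entries by sufficiently close elements of $K$.

(b) ⇒ (c): This is trivial.

(c) ⇒ (a): We first prove a continuity statement over $\mathbb R$. Let $A\gg0$ be square, with doubly stochastic scaling $B$. We claim that for every $\delta>0$ there is an $\varepsilon>0$ such that each scaling of $A$ with row and column sums within $\varepsilon$ of $1$ is entrywise within $\delta$ of $B$.

Otherwise, by compactness, a sequence of scalings of $A$ converges to a doubly stochastic matrix $B'\ne B$. The numbers $H_{ij}=B'_{ij}/A_{ij}$ satisfy $H_{ij}H_{kl}=H_{il}H_{kj}$, because these equations hold along the sequence. So $H$ is a nonnegative matrix of rank one with no zero row or column. Hence $B'$ is a scaling of $A$, contrary to uniqueness. This proves the claim, and by Theorem A.1 it also holds over $R$.

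Since $R$ is algebraic over $K$, every positive element of $R$ exceeds a positive element of $K$. Thus (c) and the claim show that, for every symmetric $A\gg0$ over $K$, the entries of $B$ lie in the topological closure of $K$ in $R$. That closure is a subfield, since the field operations are continuous. By Theorem 1(a) it contains every finite ordered extension of $K$, and so it equals $R$. ∎

We turn to problems with few rows. The next lemma explains the difference between two rows and three. Three nonzero complex numbers can surround the origin, whereas two contain it in their convex hull only if their ratio is real.

**LEMMA 3.** *Let $x_1,\dots,x_m$ be the row factors of a positive problem over $K$. Let $\sigma:K(B)\to C$ be an embedding that fixes $K$ and is not the inclusion. Then*

$$\sum_{i=1}^mw_i\frac{\sigma(x_i)}{x_i}=0$$

*for some nonnegative $w_1,\dots,w_m\in R$, not all zero.*

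*Proof.* Put $p_i=\sigma(x_i)/x_i$ and $q_j=\sigma(y_j)/y_j$. As $\sigma$ fixes $A$, $r$ and $c$, the matrix with entries

$$\sigma(B_{ij})-B_{ij}=B_{ij}\,p_i\,(q_j-p_i^{-1})$$

has zero row and column sums. Multiplying these entries by $\bar q_j-\bar p_i^{\,-1}$ and summing, we get

$$\sum_ip_i\sum_jB_{ij}\,|q_j-p_i^{-1}|^2=0.$$

Let $w_i$ be the inner sum. If every $w_i$ vanished, $\sigma$ would fix every entry of $B$. ∎

Two more lemmas prepare the construction with three rows.

**LEMMA 4.** *If the value group of $K$ is divisible, every finite ordered extension $L$ contains an element $\alpha$ whose images $\sigma(\alpha)$, $\sigma\in\Sigma$, are finite and have distinct standard parts.*

*Proof.* If $K$ is archimedean, any primitive element will do. In general, let $O$ be the valuation ring of finite elements of $K$. Its residue field is $k=\operatorname{st}(O)\subseteq\mathbb R$. Let $O_1,\dots,O_h$ be the extensions of $O$ to $L$, with residue fields $k_1,\dots,k_h$.

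A divisible group has no proper torsion-free extension of finite index, so all ramification indices equal $1$. By Theorem A.4, $\sum_l[k_l:k]=d$. Choose primitive elements $\beta_l$ of $k_l$ over $k$. After adding suitable integers to them, we may assume that their minimal polynomials are distinct. By Theorem A.4, some $\alpha\in\bigcap_lO_l$ has residue $\beta_l$ in $k_l$ for every $l$.

For each $\sigma\in\Sigma$, the elements of $L$ with finite image under $\sigma$ form one of the rings $O_l$. Hence every $\sigma(\alpha)$ is finite, and $f(u)=\prod_\sigma(u-\sigma(\alpha))$ has coefficients in $O$. Its reduction $\prod_\sigma(u-\operatorname{st}\sigma(\alpha))$ has degree $d$ and vanishes at every $\beta_l$. It is therefore the product of their minimal polynomials, and has no repeated root. ∎

Conjugation in $C$ acts on $\Sigma$ by $\sigma\mapsto\bar\sigma$ and fixes $\iota$. Let

$$E=\{\xi\in\mathbb C^\Sigma:\xi_{\bar\sigma}=\overline{\xi_\sigma}\text{ for all }\sigma\}.$$

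This is a real algebra of dimension $d$ under coordinatewise operations, and it contains $\mathbb R$ as the constant vectors. For $\xi\in E$ and $a\in\mathbb R^3$ put

$$\varphi(\xi,a)=\frac{(a_1,\ a_2\xi,\ a_3\xi^2)}{a_1+a_2\xi+a_3\xi^2}\in E^3,\tag{4.5}$$

provided that the denominator is invertible. The three components sum to $1$. Modulo constants, $\varphi(\xi,a)$ therefore lies in

$$W=\{w\in(E/\mathbb R)^3:w_1+w_2+w_3=0\},$$

a space of dimension $2d-2$.

**LEMMA 5.** *Let $d\geqslant2$. There are a $\xi\in E$ with distinct coordinates and $\xi_\iota>0$, and finitely many nonnegative vectors $a^j\in\mathbb R^3$, such that the vectors $\varphi(\xi,a^j)$ are defined and positively span $W$.*

*Proof.* Number the orbits of conjugation on $\Sigma\setminus\{\iota\}$ by $1,\dots,h$. Let $\nu(\sigma)$ be the number of the orbit of $\sigma$, and put $\nu(\iota)=h+1$. Let $\omega\in\mathbb C$ be a primitive cube root of unity. Define $\eta\in E$ to be $1$ at $\iota$, to be $-1$ on every other orbit of size one, and to take the values $\omega,\bar\omega$ on every orbit of size two. For $0<\tau<1$ let

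$$\xi_\sigma=\eta_\sigma\tau^{\nu(\sigma)}.$$

These coordinates are distinct, and $\xi_\iota>0$.

For $l\in\langle h\rangle$, $1\leqslant i<k\leqslant3$ and $\lambda\in\{\frac14,\frac34,2\}$, take

$$a=e^i+\lambda\tau^{-(k-i)l}e^k.$$

For small $\tau$ the vector $\varphi(\xi,a)$ is defined and equals $e^i+P(e^k-e^i)$, where

$$P_\sigma=\frac{Q_\sigma}{1+Q_\sigma},\qquad Q_\sigma=\lambda\,\eta_\sigma^{k-i}\,\tau^{(k-i)(\nu(\sigma)-l)}.$$

As $\tau\to0$, we have $P_\sigma\to1$ if $\nu(\sigma)<l$, and $P_\sigma\to0$ if $\nu(\sigma)>l$. If $\nu(\sigma)=l$, then

$$P_\sigma=\frac{\lambda\,(\lambda+\eta_\sigma^{k-i})}{|1+\lambda\eta_\sigma^{k-i}|^2}.$$

Identify $E/\mathbb R$ with the elements of $E$ that vanish at $\iota$, and represent each orbit of size two by its member with $\eta_\sigma=\omega$. Then $W=W_1\oplus\dots\oplus W_h$. Here $W_l$ consists of the vectors with sum zero in $\mathbb R^3$ or in $\mathbb C^3$, according as orbit $l$ has size one or two. The limit vectors with index $l$ have zero components in $W_{l+1},\dots,W_h$. Their components in $W_l$ are positive multiples of

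$$(\lambda+\eta_\sigma^{k-i})(e^k-e^i).\tag{4.6}$$

The vectors (4.6) positively span $W_l$. Indeed, if $\eta_\sigma=-1$, they include positive and negative multiples of both $e^2-e^1$ and $e^3-e^2$. If $\eta_\sigma=\omega$, the six vectors with $\lambda\in\{\frac14,\frac34\}$ span $W_l$ over $\mathbb R$, and their sum is

$$(1+2\omega)(e^3-e^1)+(1+2\omega^2)(e^3-e^1)=0.$$

By induction on $l$, the cone generated by the limit vectors contains $W_1\oplus\dots\oplus W_l$. So the limit vectors positively span $W$, and the same holds for the vectors $\varphi(\xi,a)$ when $\tau$ is small enough. ∎

The last lemma describes the obstruction that arises when the value group is not divisible.

**LEMMA 6.** *Let $p$ be a prime, and let $t\in K$ be positive, with $a^p\asymp t$ for no $a\in K$. Let $N$ be a power of $p$, and let $\theta=t^{1/N}\in R$. Let $K(B)$ be the scaling field of a positive problem with $m$ rows.*

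(a) *If $K(B)=K(\theta)$, then $N\leqslant4^{m-1}$.*

(b) *If $K\ne K(B)\subseteq K(\theta)$, then $m\geqslant p$.*

*Proof.* The integers $j$ such that $\theta^j\asymp a$ for some $a\in K$ form a subgroup containing $N\mathbb Z$. A strictly larger subgroup would contain $N/p$, contrary to the choice of $t$. Hence in any nontrivial combination $\sum_{j=0}^{N-1}a_j\theta^j$ with $a_j\in K$, one term is infinitely larger than all the others. So $[K(\theta):K]=N$, and the embeddings of $K(\theta)$ are given by $\sigma_\zeta(\theta)=\zeta\theta$ with $\zeta^N=1$.

For nonzero $x\in K(\theta)$, let $\kappa(x)$ be the unique residue $j$ modulo $N$ such that $x\asymp a\theta^j$ for some $a\in K$. Then $\kappa(xy)=\kappa(x)+\kappa(y)$, the function $\kappa$ vanishes on $K\setminus\{0\}$, and $x\asymp y$ implies $\kappa(x)=\kappa(y)$. Considering the largest term of $x$, we also see that

$$\frac{\sigma_\zeta(x)}x-\zeta^{\kappa(x)}\quad\text{is infinitesimal.}\tag{4.7}$$

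(a): Divide the unit circle into four half-open quadrants. If $N>4^{m-1}$, there are distinct $N$th roots of unity $\zeta_1,\zeta_2$ such that $\zeta_1^{\kappa(x_i)}$ and $\zeta_2^{\kappa(x_i)}$ share a quadrant for each $i=2,\dots,m$. Let $\zeta=\zeta_1/\zeta_2$. For every $i\in\langle m\rangle$ the real part of $\zeta^{\kappa(x_i)}$ is positive. It is algebraic over $\mathbb Q$, and hence not infinitesimal. By (4.7), every $\sigma_\zeta(x_i)/x_i$ has positive real part. As $\zeta\ne1$, this contradicts Lemma 3.

(b): Some $\sigma_\zeta$ moves an element of $K(B)$. By Lemma 3 and (4.7), the $\kappa(x_i)$ are not all equal to $\kappa(x_1)=0$. For $s\in\mathbb Z/N\mathbb Z$ let

$$I(s)=\{i:\kappa(x_i)=s\},\qquad J(s)=\{j:\kappa(y_j)=-s\}.$$

Then $\kappa(B_{ij})=s'-s$ for $i\in I(s')$ and $j\in J(s)$. In particular, some entries of $B$ have $\kappa\ne0$. Let $\beta$ be the largest of them, and let $\delta=\kappa(\beta)$. For every $s$,

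$$\sum_{i\in I(s),\,j\notin J(s)}B_{ij}-\sum_{i\notin I(s),\,j\in J(s)}B_{ij}=\sum_{i\in I(s)}r_i-\sum_{j\in J(s)}c_j\in K.\tag{4.8}$$

Every entry on the left has $\kappa\ne0$, and so is at most $\beta$.

Suppose that the first sum contains an entry $\asymp\beta$. Then so does the second, since otherwise the left side would be $\asymp\beta$ and could not lie in $K$. Such an entry of the second sum has $\kappa=\delta$, so its row is in $I(s+\delta)$. It therefore occurs in the first sum of (4.8) for $s+\delta$.

Starting from the $s$ for which $I(s)$ contains the row of $\beta$, we find that $I(s),I(s+\delta),I(s+2\delta),\dots$ are all nonempty. The nonzero residue $\delta$ has order at least $p$, and so $m\geqslant p$. ∎

*Proof of Theorem 4.* (a): If $d=1$, any positive problem with three rows and one column will do. Let $d\geqslant2$, and take $\alpha$ from Lemma 4.

If all the images $\sigma(x)$ of an element $x\in L$ are finite, put $\hat x=(\operatorname{st}\sigma(x))_\sigma\in E$. The coordinates of $\hat\alpha$ are distinct, so $1,\hat\alpha,\dots,\hat\alpha^{d-1}$ is a basis of $E$, and $\mathbb Q[\hat\alpha]$ is dense in $E$. Also, the Vandermonde determinant of the $\sigma(\alpha)$ is not infinitesimal. By Cramer's rule, the coordinates of such an $x$ in the basis $1,\alpha,\dots,\alpha^{d-1}$ are finite, and their standard parts are the coordinates of $\hat x$ in the basis $1,\hat\alpha,\dots,\hat\alpha^{d-1}$.

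Take $\xi$ and the $a^j$ from Lemma 5. After a small perturbation, we may assume that the $a^j$ are strictly positive and rational, and that $\xi=\hat x$ for some $x\in\mathbb Q[\alpha]$. Then $x>0$, because $\xi_\iota>0$. Moreover $K(x)=L$, because the $\sigma(x)$ are distinct. Define

$$b^j=\frac{(a^j_1,\ a^j_2x,\ a^j_3x^2)^T}{a^j_1+a^j_2x+a^j_3x^2}\in L^3.$$

No image of the denominator is infinitesimal. Thus the entries of $b^j$ have finite images, and $\hat b^j=\varphi(\xi,a^j)$.

Let $v^j\in K^{2d-2}$ list the coefficients of $\alpha,\dots,\alpha^{d-1}$ in $b^j_2$ and in $b^j_3$. The last two components identify $W$ with $(E/\mathbb R)^2$, so the vectors $\operatorname{st}v^j$ positively span $\mathbb R^{2d-2}$. It follows that no $u\in K^{2d-2}$ satisfies $u^Tv^j>0$ for all $j$. Indeed, we could normalize such a $u$ by $\|u\|_\infty=1$, and $\operatorname{st}u$ would then be a nonzero functional that is nonnegative on every $\operatorname{st}v^j$.

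By Theorem A.3, there are a nonempty set $J$ of at most $2d-1$ indices and positive $c_j\in K$ with $\sum_{j\in J}c_jv^j=0$. Let $A$ have columns $a^j$ and let $B$ have columns $c_jb^j$, for $j\in J$. Then $B$ is a scaling of $A$ with row factors $1,x,x^2$ and column sums $c_j$. Its second and third row sums lie in $K$ by the choice of the $c_j$. So does the first, since the three add up to $\sum_jc_j$. Thus $B$ solves a positive problem over $K$, and $K(B)=K(x)=L$.

(b): Consider a positive problem with two rows, and an embedding $\sigma\ne\iota$ of $K(B)=K(x_2)$. Lemma 3 gives $w_1+w_2\sigma(x_2)/x_2=0$, where necessarily $w_2\ne0$. Hence $\sigma(x_2)\in R$.

Conversely, if $L$ is totally real, every orbit in Lemma 5 has size one. Delete the third component and the term $a_3\xi^2$ from (4.5), define $W$ with two components, and use only $(i,k)=(1,2)$. Each $W_l$ is now a line, and the vectors $(\lambda-1)(e^2-e^1)$ positively span it. The proof of (a) then applies with dimension $d-1$ in place of $2d-2$, and gives at most $d$ columns.

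(c): Choose $p$ and $t$ as in Lemma 6, and a power $N>4^{m-1}$ of $p$. By Lemma 6(a), the extension $K(t^{1/N})$ has the required property.

For the final assertion, note that a problem with one row has scaling field $K$. It remains to show that if all finite ordered extensions are totally real, then $K=R$. In that case $R$ is Galois over $K$. An automorphism of $R$ over $K$ preserves squares, and hence the order. It therefore fixes each of the finitely many roots in $R$ of any nonzero polynomial over $K$. So the Galois group is trivial, and $K=R$. ∎

*Proof of Theorem 5.* Part (a) follows from Theorems 4(a) and 2.

For (b) and (c), let $A(p,t)$ be the $p\times p$ matrix with entries $1$ on and above the diagonal and $t>0$ below it. Let $\theta=t^{1/p}$. The scaling with entries $\theta^{j-i}A(p,t)_{ij}$ is the circulant with first row $(1,\theta,\dots,\theta^{p-1})$, which is a multiple of a doubly stochastic matrix. Hence the scaling field of $(A(p,t),e,e)$ is $K(t^{1/p})$.

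(b): Let $K_0=\mathbb Q$. Let $K_{n+1}\subseteq\mathbb R$ be generated over $K_n$ by the roots of all polynomials over $K_n$ that have only real roots, and let $K=\bigcup_nK_n$. By Theorem 4(b), a positive problem with two rows over $K_n$ is solvable over $K_{n+1}$. So all such problems over $K$ are solvable over $K$.

Each $K_{n+1}$ is normal over $K_n$. If $2^{1/3}$ belonged to $K_{n+1}\setminus K_n$, then $u^3-2$ would be irreducible over $K_n$ and would split in $K_{n+1}\subseteq\mathbb R$, which is impossible. Thus $2^{1/3}\notin K$, and $A(3,2)$ has no doubly stochastic scaling over $K$.

(c): Let $K$ be the union of the fields $\mathbb R((t^{1/q}))$ over the positive integers $q$ prime to $p$, ordered by the sign of the lowest-order coefficient. The union over all $q$ is the field of real Puiseux series, which is real closed; see Basu, Pollack, and Roy (2006, Chapter 2). That field equals $\bigcup_kK(t^{1/p^k})$, and so it is $R$.

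Every scaling field therefore lies in some $K(t^{1/p^k})$. No $a\in K$ satisfies $a^p\asymp t$. By Lemma 6(b), every positive problem with fewer than $p$ rows is solvable over $K$. However, $t^{1/p}\notin K$, so $A(p,t)$ has no doubly stochastic scaling over $K$. ∎

## APPENDIX

The following known results were used above.

**THEOREM A.1** (Tarski). *A first-order sentence in the language of ordered fields that holds in $\mathbb R$ holds in every real closed field.*

*Proof.* See Basu, Pollack, and Roy (2006, Chapter 2). ∎

**THEOREM A.2.** *Over a real closed field:*

(a) *Every feasible problem has exactly one $(r,c)$-scaling.*

(b) *Every weakly feasible problem has, for each $\varepsilon>0$, a scaling that satisfies (3.1).*

(c) *The minimum in Theorem 2(e) is attained.*

*Proof.* For $\mathbb R$, see Rothblum and Schneider (1989, Theorems 2–4). For fixed $m$ and $n$ each assertion is a first-order sentence, so Theorem A.1 applies. ∎

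**THEOREM A.3** (Gordan, Carathéodory). *Let $v^1,\dots,v^n$ lie in a $k$-dimensional vector space over an ordered field $K$. Exactly one of the following holds:*

(a) *Some linear functional is positive on every $v^j$.*

(b) *We have $\sum_jc_jv^j=0$ for some nonzero $c\geqslant0$ in $K^n$ with at most $k+1$ nonzero entries.*

*Proof.* See Schrijver (1986, Chapter 7). The proof by pivoting uses only field operations and comparisons, and is valid over every ordered field. ∎

**THEOREM A.4.** *Let $O$ be a valuation ring of a field $K$, with residue field $k$ of characteristic zero, and let $L$ be a finite extension of $K$. Let $O_1,\dots,O_h$ be the valuation rings of $L$ that meet $K$ in $O$, with residue fields $k_l$ and ramification indices $e_l$. Then*

$$[L:K]=\sum_{l=1}^he_l\,[k_l:k],$$

*and the residue map $\bigcap_lO_l\to\prod_lk_l$ is surjective.*

*Proof.* These are the fundamental equality in residue characteristic zero and the weak approximation theorem; see Engler and Prestel (2005, Chapter 3). ∎
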